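\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\newtheorem{algo}{Algorithm}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\bR}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cO}{\mathcal O}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cE}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimax KKT Regrets for Online Non-convex Optimization\\ with Long Term Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online optimization with non-convex losses and non-convex inequality constraints, where each round reveals first-order information at one point and performance is measured by the violation of the Karush-Kuhn-Tucker (KKT) conditions. For this problem, Zhang, Liu and Xiao obtained the regrets $\cO(T^{-1/8})$, $\cO(T^{-1/8})$ and $\cO(T^{-1/4})$ for Lagrangian residual, constraint violation and complementarity residual. A proximal method with stored directions (PMSD) is presented and analyzed for stronger forms of these regrets. Started from a Slater point, it never violates the constraints. With no convexity or further constraint qualification, its other two regrets are $\cO(n^2/T)$ in dimension $n$, or $\cO(T^{-2/3})$ independently of the dimension. Under the Mangasarian-Fromovitz condition, they are $\cO(T^{-1}\log(2+\min\{n,\log T\}))$. Lower bounds for all deterministic methods show that the first rate is optimal in $T$, the second is optimal up to a factor $(\log T)^{2/3}$, and the third is optimal in both $n$ and $T$.
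\end{abstract}

\section{Introduction}\label{sec:intro}

In online optimization a learner commits to a decision before the current loss is known. When the feasible set is described by nonlinear inequalities, projecting onto it in every round may be too expensive, and one asks instead that the inequalities hold in the long run. For convex problems this approach was developed in \cite{MJY2012,YN2020}. It is shown in \cite{HA2025} that one constraint value and one subgradient per round already allow optimal regret with feasibility in every round, if a strictly feasible point is known.

For non-convex problems, bounds on the regret in objective value usually rely on global optimization oracles \cite{SN2019,PXH2023}. The alternative is to measure stationarity. A local regret for time-smoothed losses is introduced in \cite{HSZ2017} and extended to non-convex feasible regions in \cite{JPX2026}. Without smoothing or a restriction on how the losses vary, the sum of the norms of the stationarity residuals can be forced to grow linearly \cite{Hallak2026}. This paper concerns the measure of Zhang, Liu and Xiao \cite{ZLX2022}, which takes the norm of the sum.

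Let $\cC\subset\bR^n$ be convex and compact, with diameter at most $D_0>0$. Let $g=(g_1,\ldots,g_p)^\top$ have Jacobian $\cJ g$, and set
\[
\Phi=\{x\in\cC: g(x)\le0\}.
\]
The problem of round $t$ is to minimize $f_t$ over $\Phi$. Its KKT conditions read
\[
\nabla f_t(x)+\cJ g(x)^\top\lambda+w=0,\qquad w\in N_\cC(x),\qquad \lambda-[\lambda+g(x)]_+=0,
\]
where $N_\cC$ is the normal cone. An \emph{online method} plays in round $t$ a triple $(x^t,\lambda^t,w^t)$ with $x^t\in\cC$, $\lambda^t\ge0$ and $w^t\in N_\cC(x^t)$. It then observes the values and gradients of $f_t,g_1,\ldots,g_p$ at $x^t$, and nothing else. Put $S_0=0$ and
\[
S_t=\sum_{l=1}^t\big[\nabla f_l(x^l)+\cJ g(x^l)^\top\lambda^l+w^l\big],\qquad
r_t=\|\lambda^t-[\lambda^t+g(x^t)]_+\|=\|\min\{\lambda^t,-g(x^t)\}\|.
\]
The regrets of Lagrangian residual, constraint violation and complementarity residual are
\begin{equation}\label{eq:regrets}
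R_L(T)=\frac1T\max_{t\le T}\|S_t\|,\qquad
R_V(T)=\frac1T\sum_{t=1}^T\|[g(x^t)]_+\|,\qquad
R_C(T)=\frac1T\sum_{t=1}^Tr_t .
\end{equation}

The main theorem of \cite{ZLX2022} states that the online proximal method of multipliers (OPMM), with penalty parameter $\sigma=T^{-1/4}$, satisfies
\begin{equation}\label{eq:old}
\begin{gathered}
\frac1T\|S_{T+1}-S_1\|\le\cO(T^{-1/8}),\qquad \frac1T\sum_{t=1}^Tg_i(x^t)\le\cO(T^{-1/8}),\\
\frac1T\sum_{t=2}^{T+1}\|\min\{\lambda^t,-\sigma g(x^t)\}\|\le\cO(T^{-1/4}).
\end{gathered}
\end{equation}
Besides smoothness and Slater's condition, it makes four assumptions on the quadratic models used by OPMM. One of them is that the augmented Lagrangian stays convex along the run.

The three quantities in \eqref{eq:old} are at most $4R_L(T+1)$, $R_V(T)$ and $2R_C(T+1)$, so bounds for \eqref{eq:regrets} carry over to them. There are two reasons to use the stronger forms. First, the scaled complementarity residual is $\cO(\sigma)$ for every method. Second, a method that knows $T$ can cancel the whole Lagrangian residual in the last round, by playing a minimizer of $\ip{S_{T-1}}{\cdot}$ over $\cC$ with $w^T=-S_{T-1}$. Taking $\sigma=1$ and the maximum over $t$ removes both effects.

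To our knowledge, \eqref{eq:old} has not been improved in this setting. Descendants of OPMM attain $\cO(T^{-1/4})$ for stochastic programs \cite{ZLXZ2026a} and $\cO(T^{-1/3})$ for deterministic ones \cite{ZLXZ2026b}. Those results concern a fixed objective and a different stationarity measure. Without functional constraints, the property $S_T/T\to0$ is called gradient equilibrium in \cite{AJT2025}, where it is obtained with constant step sizes. A version with normal vectors is shown in \cite{LHJT2026} to be equivalent to Blackwell approachability. If $\Phi$ is convex and exact projections onto it are available, the constant step size argument gives the rate $1/T$ by telescoping. Here $\Phi$ is non-convex, may have no KKT multipliers, and is seen only through one evaluation of $g$ and $\cJ g$ per round.

Our method cancels $S_t$ with approximate normal vectors to $\Phi$, which it computes gradually and reuses. To a unit vector $u$ we attach a \emph{process} with parameters $\eta\in(0,1]$ and $\delta_1>0$. It starts at a Slater point $y_1=\widehat x$. Let $L_g$ be a Lipschitz constant of the gradients $\nabla g_i$, and write $q_i(x;y)=g_i(y)+\ip{\nabla g_i(y)}{x-y}$. With $\alpha_k=L_gD_0/\delta_k$, step $k$ of the process computes
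\begin{equation}\label{eq:step}
y_{k+1}=\argmin_{x\in\cC}\Big\{-\ip{u}{x-\widehat x}+\frac{D_0}{\delta_k}\big[\delta_k+\max_iq_i(x;y_k)\big]_++\frac{\alpha_k}2\|x-y_k\|^2\Big\}.
\end{equation}
The optimality conditions of this strongly convex problem provide $\lambda\ge0$ and $w\in N_\cC(y_{k+1})$ with
\begin{equation}\label{eq:opt}
\begin{gathered}
u=\cJ g(y_k)^\top\lambda+w+\alpha_k(y_{k+1}-y_k),\qquad \|\lambda\|_1\le D_0/\delta_k,\\
q_i(y_{k+1};y_k)\ge-\delta_k\quad\text{whenever }\lambda_i>0.
\end{gathered}
\end{equation}
The step is \emph{successful} if $2\alpha_k\|y_{k+1}-y_k\|\le\eta$. In that case $(y_{k+1},\lambda,w)$ becomes the \emph{stored triple} of the process, and $\delta_{k+1}=\delta_k/2$. Otherwise the stored triple is unchanged and $\delta_{k+1}=\delta_k$. Each step occupies one round, in which $(y_{k+1},0,0)$ is played. That round supplies the data for the next step. The proximal method with stored directions is as follows.

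\begin{algo}[PMSD]\label{algo}
The input consists of $\gamma\in(0,1]$, $\eta$, $\delta_1$, positive integers $K_1\le K_2\le\cdots$, and a possibly empty list of unit vectors $u_1,u_2,\ldots$. Play $(\widehat x,0,0)$ in round 1, and then repeat the following \emph{epoch}.
\begin{enumerate}
\item Let $S$ be the current value of $S_t$, and write $S=-\|S\|e$ with $\|e\|=1$. Select a listed $u_j$ with $\ip{u_j}{e}\ge\gamma$. If there is none, append $e$ to the list and let $j$ be its index.
\item If the process of $u_j$ has no stored triple, advance it until it has one. In either case, advance it by $K_j$ further steps.
\item Let $(x,\lambda,w)$ be its stored triple. Play $(x,s\lambda,sw)$ for one round, where $s=2\gamma\|S\|/9$.
\end{enumerate}
\end{algo}

PMSD solves at most one strongly convex subproblem per round and does not need to know $T$. We prove the following results.
\begin{itemize}
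\item Under smoothness and Slater's condition alone, $R_V(T)=0$. Depending on the parameters,
\[
R_L(T),\ R_C(T)\le\cO(n^2/T)\qquad\text{or}\qquad R_L(T),\ R_C(T)\le\cO(T^{-2/3}),
\]
with constants independent of $n$. If no Slater point is given, all three regrets are still $\cO(1/T)$, with a constant that may be exponential in $n$.
\item In high dimension, every deterministic method has $\max\{R_L,R_C\}\ge c\,(T\log T)^{-2/3}$ on some instance. Hence the dimension-free exponent $2/3$ is exact.
\item Under the Mangasarian-Fromovitz condition, and in particular for convex constraints, the best value of $\max\{R_L,R_C\}$ that a deterministic method can guarantee has exact order
\[
\frac{\omega(n,T)}{T},\qquad\text{where }\ \omega(n,T):=\log\big(2+\min\{n,\log T\}\big).
\]
A refined version of PMSD attains it with $R_V(T)=0$ and $R_C(T)\le\cO(1/T)$.
\end{itemize}

Several ingredients are borrowed. Steering a running sum toward the origin is Blackwell's idea \cite{Blackwell1956}. Step \eqref{eq:step} is a prox-linear step for an exact penalty function \cite{Fletcher1982}. Feasible methods that gradually relax a tightened constraint or a barrier appear in \cite{BDL2022,DT2022}. The refinement in Section \ref{sec:regular} uses the moving balls subproblem of \cite{AST2010}. The lower bounds use resisting oracles \cite{NY1983}, and the first of them is built from a variant of the chain function of \cite{CDHS2020}.

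Section \ref{sec:prop} contains the assumptions and the basic estimates. Section \ref{sec:regret} proves the upper and lower bounds under Slater's condition, and Section \ref{sec:regular} does the same for regular constraints. Section \ref{sec:conclusion} concludes.

\section{Auxiliary Properties of PMSD}\label{sec:prop}

We keep the assumptions of \cite{ZLX2022} on the problem data, except that $\nabla f_t$ need not be Lipschitz continuous. Its Assumptions B1--B4 on the quadratic models are not used.

\begin{assumption}\label{A1}
The functions $f_t$ and $g_i$ are continuously differentiable, with $\|\nabla f_t\|\le\kappa_f$ and $\|\nabla g_i\|\le\kappa_g$ on $\cC$.
\end{assumption}
\begin{assumption}\label{A2}
Each $\nabla g_i$ is $L_g$-Lipschitz on $\cC$, where $L_g>0$.
\end{assumption}
\begin{assumption}\label{A3}
Some $\widehat x\in\cC$ and $\varepsilon_0>0$ satisfy $\max_ig_i(\widehat x)\le-\varepsilon_0$.
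\end{assumption}

Unless stated otherwise, $\widehat x$ and the constants are known to the method. Assumption \ref{A2} gives
\begin{equation}\label{eq:taylor}
|g_i(x)-q_i(x;y)|\le\tfrac12L_g\|x-y\|^2,\qquad x,y\in\cC.
\end{equation}
Call $z=(x,\lambda,w)$ \emph{admissible} if $x\in\Phi$, $\lambda\ge0$ and $w\in N_\cC(x)$. For such a triple define
\[
v(z)=\cJ g(x)^\top\lambda+w,\qquad \Delta(z)=\max\{-g_i(x):\lambda_i>0\},
\]
with $\Delta(z)=0$ if $\lambda=0$. Then
\begin{equation}\label{eq:gap}
\|\min\{s\lambda,-g(x)\}\|\le\sqrt p\,\Delta(z)\qquad\text{for all }s\ge0.
\end{equation}

The first lemma shows that the margins $\delta_k$ of a process are summable, although its multipliers may be unbounded. The reason is that, at a feasible point, reducing the margin can only reduce the penalty.

\begin{lemma}\label{lem:process}
Suppose that Assumptions \ref{A2} and \ref{A3} hold and $\delta_1\le\varepsilon_0$. Put
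\[
A=2\delta_1+\frac{8L_gD_0^2}{\eta^2},\qquad m=1+\frac{8L_gD_0^2}{\eta^2\delta_1}.
\]
The process of any unit vector $u$ has the following properties.
\begin{itemize}
\item[(i)] Every $y_k$ lies in $\Phi$.
\item[(ii)] $\sum_{k\ge1}\delta_k\le A$, and the first success occurs within $m$ steps.
\item[(iii)] If $z$ is the stored triple after step $k$, then $z$ is admissible, $\|v(z)-u\|\le\eta$ and $\Delta(z)\le3\delta_{k+1}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $G=\max_ig_i$, $d_k=y_{k+1}-y_k$ and
\[
P_\delta(x)=-\ip{u}{x-\widehat x}+D_0\,[1+G(x)/\delta]_+ .
\]
Then $P_{\delta_1}(y_1)=0$, and $P_\delta\ge-D_0$ on $\cC$. The objective of \eqref{eq:step} is $\alpha_k$-strongly convex. It agrees with $P_{\delta_k}$ at $y_k$, and it majorizes $P_{\delta_k}$ on $\cC$ by \eqref{eq:taylor}. Hence
\begin{equation}\label{eq:descent}
P_{\delta_k}(y_{k+1})\le P_{\delta_k}(y_k)-\tfrac12\alpha_k\|d_k\|^2 .
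\end{equation}
Suppose that $P_{\delta_k}(y_k)\le0$. Then \eqref{eq:descent} gives $D_0[1+G(y_{k+1})/\delta_k]_+\le\ip{u}{y_{k+1}-\widehat x}\le D_0$, so $G(y_{k+1})\le0$. Since $\delta_{k+1}\le\delta_k$, it follows that
\[
P_{\delta_{k+1}}(y_{k+1})\le P_{\delta_k}(y_{k+1})\le0 .
\]
By induction, (i) holds and $\sum_k\frac12\alpha_k\|d_k\|^2\le D_0$.

An unsuccessful step has $\frac12\alpha_k\|d_k\|^2>\eta^2/(8\alpha_k)=\eta^2\delta_k/(8L_gD_0)$. So the margins of the unsuccessful steps sum to at most $8L_gD_0^2/\eta^2$. The margins of the successful steps sum to at most $2\delta_1$. As $\delta_k=\delta_1$ up to the first success, (ii) follows.

Neither the stored triple nor the margin changes at an unsuccessful step, so it suffices to prove (iii) for a successful step $k$. By \eqref{eq:opt},
\[
\|v(z)-u\|\le\alpha_k\|d_k\|+\|\lambda\|_1L_g\|d_k\|\le2\alpha_k\|d_k\|\le\eta .
\]
Moreover, $\frac12L_g\|d_k\|^2\le\frac12L_gD_0\cdot\eta/(2\alpha_k)\le\delta_k/4$. If $\lambda_i>0$, then \eqref{eq:opt} and \eqref{eq:taylor} give $-g_i(y_{k+1})\le5\delta_k/4\le3\delta_{k+1}$.
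\end{proof}

The next lemma shows that rough approximations of the directions are enough to control $S_t$.

\begin{lemma}\label{lem:outer}
Suppose that Assumption \ref{A1} holds and that each stored triple $z$ of the process of $u_j$ satisfies $\|v(z)-u_j\|\le\gamma/2$. If every epoch begun by round $T$ has at most $M$ rounds, where $M\ge1$, then
\[
\max_{t\le T}\|S_t\|\le19\kappa_fM/\gamma^2 .
\]
\end{lemma}

\begin{proof}
Let $v=v(z)$ for the stored triple in Step 3. Then $\ip ve\ge\gamma/2$ and $\|v\|\le3/2$. Therefore
\[
\|S+sv\|^2=\|S\|^2\,\|e-\tfrac{2\gamma}9v\|^2\le\big(1-\tfrac{2\gamma^2}9+\tfrac{\gamma^2}9\big)\|S\|^2\le\big(1-\tfrac{\gamma^2}{18}\big)^2\|S\|^2 .
\]
Apart from $sv$, an epoch adds only loss gradients to the sum. So the sum has norm at most $\|S\|+\kappa_fM$ during the epoch, and at most $(1-\gamma^2/18)\|S\|+\kappa_fM$ at its end. Since $\|S_1\|\le\kappa_f$, induction gives $\|S\|\le18\kappa_fM/\gamma^2$ at the start of each epoch, and the claim follows.
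\end{proof}

Together, the two lemmas bound the regrets in terms of the length of the list.

\begin{proposition}\label{prop:basic}
Suppose that Assumptions \ref{A1}--\ref{A3} hold, $\eta=\gamma/2$ and $\delta_1=\varepsilon_0$. If the list has $J$ members in round $T\ge2$, then
\[
R_V(T)=0,\qquad R_L(T)\le\frac{19\kappa_f(m+K_J+1)}{\gamma^2T},\qquad R_C(T)\le\frac{3\sqrt p\,A}{T}\sum_{j=1}^J\frac1{K_j}.
\]
\end{proposition}

\begin{proof}
All decisions are feasible by Lemma \ref{lem:process}(i). An epoch has at most $m+K_J+1$ rounds, so Lemma \ref{lem:outer} gives the bound on $R_L$.

Only the last round of an epoch can have $r_t\ne0$. When $u_j$ is used for the $l$-th time, its process has made at least $lK_j$ steps by that round. Its margins are nonincreasing, so \eqref{eq:gap} and Lemma \ref{lem:process}(iii) give $r_t\le3\sqrt p\,\delta_{lK_j}$. Finally, $K_j\sum_{l\ge1}\delta_{lK_j}\le\sum_{k\ge1}\delta_k\le A$.
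\end{proof}

\section{Regret Analysis of PMSD}\label{sec:regret}

We now choose the list and the numbers $K_j$, and obtain the main theorem.

\begin{theorem}\label{th:main}
Suppose that Assumptions \ref{A1}--\ref{A3} hold, $\eta=\gamma/2$ and $\delta_1=\varepsilon_0$. Then every decision of PMSD is feasible, and the following bounds hold for all $T\ge2$.
\begin{itemize}
\item[(i)] If the initial list consists of the $2n$ signed coordinate vectors, $\gamma=n^{-1/2}$ and $K_j=1$, then
\[
R_L(T)\le\frac{19\kappa_fn\,(3+32nL_gD_0^2/\varepsilon_0)}{T},\qquad
R_C(T)\le\frac{12\sqrt p\,n\,(\varepsilon_0+16nL_gD_0^2)}{T}.
\]
\item[(ii)] If the initial list is empty, $\gamma=1/2$ and $K_j=\lceil\sqrt j\,\rceil$, then
\[
R_L(T)\le\frac{152\kappa_f}{T^{2/3}}+\frac{76\kappa_f(3+128L_gD_0^2/\varepsilon_0)}{T},\qquad
R_C(T)\le\frac{24\sqrt p\,(\varepsilon_0+64L_gD_0^2)}{T^{2/3}}.
\]
\end{itemize}
\end{theorem}

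\begin{proof}
Every unit vector has a coordinate of modulus at least $n^{-1/2}$. In case (i) the list therefore never grows. Apply Proposition \ref{prop:basic} with $J=2n$ and $8/\eta^2=32n$.

In case (ii), each of $u_1,\ldots,u_{J-1}$ has completed an epoch before round $T$. Hence
\[
\tfrac23(J-1)^{3/2}\le\sum_{j<J}\sqrt j\le T,
\]
which gives $\sqrt J\le2T^{1/3}$. Thus $K_J\le2T^{1/3}+1$ and $\sum_{j\le J}1/K_j\le2\sqrt J\le4T^{1/3}$. Apply Proposition \ref{prop:basic} with $8/\eta^2=128$.
\end{proof}

If no Slater point is given, first play the members of a fixed dense sequence in $\cC$, with zero multipliers, until one is strictly feasible. Then start PMSD from that point. The search takes a finite number of rounds, independent of $T$ and of the losses, though possibly exponential in $n$. So part (i) replaces all three rates in \eqref{eq:old} by $\cO(1/T)$ for every problem covered by \cite{ZLX2022}.

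We turn to lower bounds. They apply to deterministic online methods, which may know $T$. An instance is called \emph{standard} if $p=1$, $\cC=\{x:\|x\|\le2\}$, $\widehat x=0$, the losses are linear with unit gradients, and Assumptions \ref{A1}--\ref{A3} hold with fixed absolute constants. Write
\[
\cE=T\max\{R_L(T),R_C(T)\}.
\]
Take $g(x)=(\|x\|^2-1)/2$ and a unit vector $e$. One of the two losses $f_1=\pm\ip e\cdot$ gives $\|S_1\|\ge1$. Thus $\cE\ge1$ can always be forced, and the order $1/T$ in part (i) is optimal. The next theorem addresses part (ii).

\begin{theorem}\label{th:lower1}
There is an absolute constant $c>0$ such that, for $T\ge2$ and $n\ge3T$, every deterministic online method satisfies
\[
\max\{R_L(T),R_C(T)\}\ge c\,(T\log T)^{-2/3}
\]
on some standard instance.
\end{theorem}

The hard constraint is nearly flat around its zero set. It carries a small perturbation whose gradients point sideways and cannot cancel one another.

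Fix a $C^\infty$ function $\Psi$ with $\Psi=0$ on $(-\infty,0]$, $\Psi=1$ on $[1,\infty)$ and $\Psi'>0$ on $(0,1)$. Put $\Xi(a)=\Psi((a+2)/4)$. Following \cite{CDHS2020}, define for $\xi\in\bR^K$, with the convention $\xi_0=1$,
\[
\varphi(a,a')=\Psi(a)\Xi(a')-\Psi(-a)\Xi(-a'),\qquad F(\xi)=\sum_{k=1}^K\varphi(\xi_{k-1},\xi_k).
\]
We have $|\varphi|\le1$, both partial derivatives of $\varphi$ are nonnegative, and $\nabla\varphi(0,a')=0$. If $|a|\ge1\ge|a'|$, then $\partial_2\varphi(a,a')\ge c_0:=\min_{[-1,1]}\Xi'>0$. Consequently $\nabla F\ge0$ everywhere, and for $1\le k\le K$,
\begin{equation}\label{eq:chain}
\xi_k=\cdots=\xi_K=0\quad\Longrightarrow\quad \partial_iF(\xi)=0\ \text{ for all }i>k,\quad\text{and}\quad\|\nabla F(\xi)\|\ge c_0 .
\end{equation}
For the last inequality, consider the first index $i\ge1$ with $|\xi_i|<1$.

Let $e_{j,k}$, for $1\le j\le J$ and $0\le k\le K$, be orthonormal vectors in $\bR^n$. Let $\Pi_j$ be the orthogonal projector onto the span of $e_{j,0},\ldots,e_{j,K}$. With $\beta=\frac23\log K$, define the following functions of $x$:
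\[
\zeta=\beta(\|x\|^2-2),\quad \rho=K^{-2}\cosh\zeta,\quad \ell=K\rho^2,\quad b_j=\rho\|\Pi_jx\|,\quad \xi^j=\frac{(\ip{e_{j,k}}x)_{k=1}^K}{b_j}.
\]
Set
\begin{equation}\label{eq:hard}
g(x)=3K^{-3}\sinh2\zeta-\big[\tfrac12-\|x\|^2\big]_+^2+\sum_{j=1}^Jb_j^2F(\xi^j),\qquad
a_j(x)=\sum_{k=1}^K\partial_kF(\xi^j)\,e_{j,k}.
\end{equation}
Here and below, terms with $b_j=0$ are read as zero. The following properties are verified in Appendix \ref{app}.

\begin{lemma}\label{lem:hard}
There is an absolute constant $C_1$ such that the following hold on $\{\|x\|\le2\}$, for all $K\ge5$, all $J$ and every orthonormal family.
\begin{itemize}
\item[(i)] $g(0)\le-1/4$, $\|\nabla g\|\le C_1$, and $\nabla g$ is $C_1$-Lipschitz.
\item[(ii)] $\ell\le|g|/2+3K^{-3}$. Moreover, $g\ge1/(4K)$ if $\|x\|=2$, and $g\le-1/(4K)$ if $\|x\|^2\le1/2$.
\item[(iii)] $\nabla g(x)=\pi_0x+\sum_j(\pi_j\Pi_jx+b_ja_j)$, where the scalars $\pi_0,\pi_j$ depend only on $\|x\|$ and the coordinates $\ip{e_{i,k}}x$. If $\|x\|^2\ge1/2$, then $|\pi_0|+|\pi_j|\le C_1\beta\ell$ for each $j$.
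\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:lower1}]
Since $\cE\ge1$ can be forced, we may assume that $T$ is large. Put $K=\lfloor T^{1/3}(\log T)^{-2/3}\rfloor$ and $J=\lfloor T/K\rfloor$. Divide the first $JK$ rounds into $J$ blocks of length $K$. In block $j$ the loss is $-\ip{e_{j,0}}\cdot$, and the last loss is repeated after round $JK$.

The vectors are chosen while the method runs. Choose $e_{j,0}$ at the start of block $j$. For $k\ge1$, choose $e_{j,k}$ just after the $k$-th triple of that block is played. Each new unit vector is taken orthogonal to all decisions made and all vectors chosen so far. This is possible because $T+J(K+1)\le n$.

The $k$-th decision $x^t$ of block $j$ is then orthogonal to $e_{j,k}$ and to every later vector. By \eqref{eq:chain} and Lemma \ref{lem:hard}(iii), $g(x^t)$ and $\nabla g(x^t)$ are determined by the vectors already chosen. So the run is the run of the method on one fixed standard instance. By \eqref{eq:chain} again, $\|a_j(x^t)\|\ge c_0$ throughout block $j$ whenever $b_j(x^t)>0$.

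Let $\epsilon=\min\{1/8,\ c_0^2/(4C_1^2)\}$ and $\tau=\epsilon/(K\beta^2)$, so that $\tau<1/(4K)$. Assume that $\cE\le K/8$. We claim that the residuals $r_t$ sum to more than $\tau$ in every block.

Suppose that this fails in block $j$. In its rounds $g(x^t)\le r_t\le\tau$, so $\|x^t\|<2$ by Lemma \ref{lem:hard}(ii), and $w^t=0$. Let $I$ be the set of its rounds with $r_t=|g(x^t)|$. In the other rounds $r_t=\lambda^t$, so their vectors $\lambda^t\nabla g(x^t)$ have total norm at most $C_1\tau\le1$. By Lemma \ref{lem:hard}(ii), we have $\|x^t\|^2>1/2$ for $t\in I$, and for large $K$,
\[
\sum_{t\in I}\ell(x^t)\le\tau/2+3K^{-2}\le\tau .
\]
Put $Y_t=\lambda^tb_j(x^t)$ and $Y=(\sum_{t\in I}Y_t^2)^{1/2}$. Since $\ell\|\Pi_jx\|=\sqrt{K\ell}\,b_j$, Lemma \ref{lem:hard}(iii) and the Cauchy-Schwarz inequality give
\[
\sum_{t\in I}\big\|\lambda^t\Pi_j\nabla g(x^t)-Y_ta_j(x^t)\big\|
\le C_1\beta\sum_{t\in I}\sqrt{K\ell(x^t)}\,Y_t\le C_1\beta\sqrt{K\tau}\,Y\le\frac{c_0Y}2 .
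\]
The vectors $a_j(x^t)$ are orthogonal to $e_{j,0}$. Their pairwise inner products are nonnegative because $\nabla F\ge0$. Hence
\[
\Big\|-Ke_{j,0}+\sum_{t\in I}Y_ta_j(x^t)\Big\|\ge\big(K^2+c_0^2Y^2\big)^{1/2}\ge\frac{K+c_0Y}2 .
\]
Combining these estimates, we obtain $\|\Pi_j(S_{jK}-S_{(j-1)K})\|\ge K/2-1>K/4$. This contradicts $\cE\le K/8$ and proves the claim.

Therefore either $\cE>K/8$, or $\cE\ge J\tau\ge\epsilon T/(2K^2\beta^2)$. As $\beta\le\log T$, both alternatives give $\cE\ge cT^{1/3}(\log T)^{-2/3}$.
\end{proof}

For $6\le n<3T$, apply the theorem to the first $\lfloor n/3\rfloor$ rounds. This gives $\cE\ge c'n^{1/3}(\log n)^{-2/3}$, so a polynomial factor in $n$ is unavoidable in Theorem \ref{th:main}(i).

\section{PMSD for Online Optimization with Regular Constraints}\label{sec:regular}

In this section we add a uniform form of the Mangasarian-Fromovitz condition. It removes almost all dependence on the dimension.

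\begin{assumption}\label{A4}
There is $\mu>0$ such that every $x\in\Phi$ admits $x'\in\cC$ with $\max_iq_i(x';x)\le-\mu$.
\end{assumption}

Suppose, for example, that $g_i(x')\ge q_i(x';x)-\frac\kappa2\|x'-x\|^2$ for all $x,x'\in\cC$, where $0\le\kappa D_0^2\le\varepsilon_0$. This covers convex constraints, and it is the type of condition imposed in \cite{ZLXZ2026b}. With $\mu=\varepsilon_0/2$ we then have $q_i(\widehat x;x)\le-\mu$ for all $x\in\cC$, so Assumption \ref{A4} holds.

In this example a Slater point is also cheap to find. If $g_i(x)>-\mu/2$, then $\ip{\nabla g_i(x)}{x-\widehat x}>\mu/2$. Projecting $x-\mu\nabla g_i(x)/(2\kappa_g^2)$ onto $\cC$ therefore reduces $\|x-\widehat x\|^2$ by at least $\mu^2/(4\kappa_g^2)$. After at most $4\kappa_g^2D_0^2/\mu^2$ such steps, $\max_ig_i(x)\le-\mu/2$. These rounds add $\cO(1/T)$ to each regret, independently of $n$.

Put
\[
\Lambda=\frac{4D_0}\mu,\qquad\theta_k=32^{-(3/2)^k},\qquad h_k=\frac{\theta_k^2}{L_g\Lambda},\qquad
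\Delta_*=\min\Big\{\varepsilon_0,\ \frac\mu2,\ \frac{\theta_0^4}{L_g\Lambda^2}\Big\}.
\]
In the \emph{refined version} of PMSD, a process performs steps \eqref{eq:step} with $\eta=1/8$ and $\delta_1=\Delta_*/2$ only until its first success. That success gives a triple $z_0$. Afterwards, given $z_k=(x,\lambda,w)$, a step solves
\begin{equation}\label{eq:refine}
\begin{array}{ll}
\min\limits_{y\in\cC}&-\ip{v(z_k)}y+\dfrac1{2h_k}\|y-x\|^2\\[8pt]
{\rm s.t.}&q_i(y;x)+\frac12L_g\|y-x\|^2\le0,\quad i=1,\ldots,p.
\end{array}
\end{equation}
The solution $x^+$, its multipliers $\lambda^+$ and the associated $w^+\in N_\cC(x^+)$ form the new stored triple $z_{k+1}$. As before, $(x^+,0,0)$ is played.

The objective of \eqref{eq:refine} uses the current normal vector in place of $u$. This keeps the normal vector almost fixed, while $\Delta(z_k)$ tends to zero superlinearly. No second-order condition or linear independence is needed.

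\begin{lemma}\label{lem:refine}
Suppose that Assumptions \ref{A2}--\ref{A4} hold. Then every $z_k=(x,\lambda,w)$ is well defined and admissible, and
\[
\|v(z_k)-u\|\le\tfrac14,\qquad\Delta(z_k)\le\Delta_*(\theta_k/\theta_0)^4,\qquad\|\lambda\|_1\le\Lambda .
\]
\end{lemma}

\begin{proof}
First let $z=(x,\lambda,w)$ be any admissible triple with $\Delta(z)\le\mu/2$, and take $x'$ from Assumption \ref{A4}. Then $\ip{v(z)}{x'-x}\le\sum_i\lambda_i(-\mu-g_i(x))\le-\frac\mu2\|\lambda\|_1$. Hence
\begin{equation}\label{eq:mult}
\|\lambda\|_1\le\tfrac12\Lambda\|v(z)\| .
\end{equation}

We prove by induction that $z_k$ is admissible, that it satisfies the stated bound on $\Delta(z_k)$, and that
\[
\|v(z_k)-u\|\le\tfrac18+2\sum_{l<k}\theta_l .
\]
The right-hand side is at most $1/4$, since $\theta_0=1/32$ and $\theta_{l+1}\le\theta_l/2$. The bound on $\lambda$ then follows from \eqref{eq:mult}. The case $k=0$ is Lemma \ref{lem:process}(iii).

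Assume the claim for $z_k=(x,\lambda,w)$, and write $v=v(z_k)$. For small $a>0$, the point $x+a(x'-x)$ satisfies the inequalities in \eqref{eq:refine} strictly. So multipliers exist, and with $d=x^+-x$,
\begin{equation}\label{eq:opt2}
v=d/h_k+\sum_i\lambda_i^+\big(\nabla g_i(x)+L_gd\big)+w^+ .
\end{equation}
By \eqref{eq:taylor}, $x^+\in\Phi$. The point $x$ is feasible for \eqref{eq:refine}, so optimality of $x^+$ gives $\|d\|^2/h_k\le\ip vd$. Also $\ip wd\le0$ and $\ip{\nabla g_i(x)}d\le-g_i(x)$, which give $\ip vd\le\Lambda\Delta(z_k)$. Therefore
\begin{equation}\label{eq:d}
L_g\|d\|^2\le\theta_k^2\Delta(z_k)\le\frac{\theta_k^6}{L_g\Lambda^2},\qquad\text{so that}\qquad L_g\Lambda\|d\|\le\theta_k^3,\quad \|d\|/h_k\le\theta_k .
\end{equation}
If $\lambda_i^+>0$, the $i$-th constraint of \eqref{eq:refine} is active, and \eqref{eq:taylor} gives $-g_i(x^+)\le L_g\|d\|^2$. Since $\theta_k^6=\theta_{k+1}^4$, we obtain
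\[
\Delta(z_{k+1})\le\theta_k^2\Delta(z_k)\le\Delta_*(\theta_{k+1}/\theta_0)^4 .
\]
Thus \eqref{eq:mult} applies to $z_{k+1}$. For $v^+=v(z_{k+1})$, relations \eqref{eq:opt2} and \eqref{eq:d} yield
\[
\|v^+-v\|\le\|d\|/h_k+2L_g\|\lambda^+\|_1\|d\|\le\theta_k+\theta_k^3\|v^+\| .
\]
As $\|v\|\le5/4$, this first gives $\|v^+\|\le2$, and then $\|v^+-v\|\le2\theta_k$. The induction is complete.
\end{proof}

\begin{theorem}\label{th:regular}
Suppose that Assumptions \ref{A1}--\ref{A4} hold. Run the refined version of PMSD with an empty initial list, $\gamma=1/2$ and $K_j=\lceil\log_{3/2}(2+\log_2j)\rceil$. Then, for all $T\ge2$,
\[
R_V(T)=0,\qquad R_L(T)\le\frac{C\,\omega(n,T)}T,\qquad R_C(T)\le\frac{4\sqrt p\,\Delta_*}T .
\]
Moreover, $\max_{t\le T}\|\lambda^t\|_1$ and $\sum_{t\le T}|\ip{\lambda^t}{g(x^t)}|$ are at most $C\,\omega(n,T)$. The constant $C$ depends only on $\kappa_f,L_g,D_0,\varepsilon_0$ and $\mu$.
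\end{theorem}

\begin{proof}
Feasibility follows from Lemmas \ref{lem:process} and \ref{lem:refine}. The listed vectors have pairwise inner products below $1/2$. The balls of radius $1/2$ around them are therefore disjoint, and they lie in a ball of radius $3/2$. So the length $J$ of the list is at most $\min\{3^n,T\}$, and $K_J=\cO(\omega(n,T))$. Lemma \ref{lem:outer}, with $M=m+K_J+1$, gives the bound on $R_L$.

The $l$-th use of $u_j$ plays a multiple of its triple $z_{lK_j}$. The choice of $K_j$ gives
\[
(\theta_{K_j}/\theta_0)^4=2^{-20((3/2)^{K_j}-1)}\le j^{-2}.
\]
Hence $\Delta(z_{lK_j})\le\Delta_*j^{-2}2^{1-l}$. These numbers sum over $j$ and $l$ to at most $4\Delta_*$, and \eqref{eq:gap} gives the bound on $R_C$.

In these rounds $\|\lambda^t\|_1\le\Lambda s\le\Lambda TR_L(T)$ and $|\ip{\lambda^t}{g(x^t)}|\le\|\lambda^t\|_1\Delta(z_{lK_j})$. In all other rounds $\lambda^t=0$. This proves the remaining bounds.
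\end{proof}

The factor $\omega(n,T)$ cannot be removed, even for one strongly convex constraint.

\begin{theorem}\label{th:lower2}
There is an absolute constant $c>0$ such that, for all $n\ge1$ and $T\ge2$, every deterministic online method satisfies
\[
\max\{R_L(T),R_C(T)\}\ge c\,\omega(n,T)/T
\]
on some standard instance in which $g$ is strongly convex and Assumption \ref{A4} holds with $\mu=1/2$.
\end{theorem}

\begin{proof}
Let $K=\lfloor\log_5\min\{n,\log T\}\rfloor$. Since $\cE\ge1$ can be forced, we may assume that $K$ is large, and it suffices to force $\cE>K/8$. Put
\[
\tau_k=K^{-3\cdot4^k},\qquad \tau=\tau_K,\qquad T'=K^2/\tau .
\]
For large $K$ we have $18K^4\log(2T')<5^K$. Hence $T'\le T$ and $18K^4\log(2T')<n$. Divide the first $T'$ rounds into $K/\tau$ blocks of length $K$.

\emph{The constraint.} Start from $\bar g(x)=(\|x\|^2-1)/2$, and set $x^0=0$. The function $B(y)=[1-\|y\|^2]_+^2$ satisfies $0\le B\le1$ and $\|\nabla B\|\le2$, and its gradient is $8$-Lipschitz. When $x^t$ is played, with $t\le T'$, let
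\[
d_t=\min\Big\{1,\ \min_{0\le l<t}\|x^t-x^l\|\Big\}.
\]
If $d_t>0$, let $a$ be the power of two in $(d_t/4,d_t/2]$. Before answering, add to the current function the bump
\[
\pm\frac{a^3}{16}B\Big(\frac{x-x^t}a\Big),
\]
with the sign of the current value at $x^t$ (plus if that value is zero). A new bump vanishes near all earlier points. So the final function $g$ agrees with all answers, $g(0)=-1/2$, and
\begin{equation}\label{eq:far}
|g(x^t)|\ge d_t^3/1024,\qquad t\le T'.
\end{equation}
Bumps of equal radius $a$ are nonzero on disjoint open balls. Their sum is thus bounded by $a^3/16$, and its gradient is bounded by $a^2/8$ and is $(a/2)$-Lipschitz. Summing over $a=\frac12,\frac14,\ldots$, we find that
\[
|g-\bar g|\le\tfrac1{112},\qquad\|\nabla g-\nabla\bar g\|\le\tfrac1{24},
\]
and that $\nabla(g-\bar g)$ is $\frac12$-Lipschitz. Hence $g$ is $\frac12$-strongly convex, and the assumptions hold with $\kappa_g=3$, $L_g=3/2$ and $\varepsilon_0=\mu=1/2$. Also $g>1$ on the boundary of $\cC$, and $\|\nabla g\|\ge1/2$ wherever $|g|\le\tau$.

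\emph{The losses.} At the start of each block, choose a unit vector $u$ such that $|\ip u{\nabla g(x^l)}|\le K^{-2}$ for all earlier $l\ge0$. Such a vector exists: by Hoeffding's inequality, a random vector with independent entries $\pm n^{-1/2}$ fails with probability at most $2T'\exp(-n/(18K^4))<1$. The loss in that block is $-\ip u\cdot$. After round $T'$ the last loss is repeated.

\emph{Points near the zero set.} Suppose that $1\le t\le T'$ and $|g(x^t)|\le\tau_k$ with $k\ge1$. By \eqref{eq:far}, some $l<t$ satisfies
\[
\|x^t-x^l\|\le11\tau_k^{1/3}\qquad\text{and hence}\qquad|g(x^l)|\le34\tau_k^{1/3}.
\]
For large $K$, both bounds are at most $\tau_k^{1/4}=\tau_{k-1}\le K^{-3}$. If $|g(x^t)|\le\tau$, then at most $K$ repetitions of this argument reach an index before the block of $t$. The corresponding point is within distance $K^{-2}$ of $x^t$. Consequently, for the vector $u$ of that block,
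\begin{equation}\label{eq:orth}
|g(x^t)|\le\tau\quad\Longrightarrow\quad|\ip u{\nabla g(x^t)}|\le3K^{-2}.
\end{equation}

\emph{The regret.} Assume that $\cE\le K/8$, and suppose that $r_t\le\tau$ in every round of some block. In these rounds $g(x^t)\le\tau$, so $w^t=0$. There are two cases.
\begin{itemize}
\item If $g(x^t)<-\tau$, then $\lambda^t=r_t\le\tau$, so $\lambda^t\ip u{\nabla g(x^t)}\le3\tau\le3/K$.
\item If $|g(x^t)|\le\tau$, then $\lambda^t/2\le\|\lambda^t\nabla g(x^t)\|\le2\cE+1\le K/2$. By \eqref{eq:orth}, again $\lambda^t\ip u{\nabla g(x^t)}\le3/K$.
\end{itemize}
Thus $\ip u{S_t}$ decreases by at least $K-3>K/4$ over the block, which contradicts $\cE\le K/8$. Hence each of the $K/\tau$ blocks contains a round with $r_t>\tau$. But then $\cE\ge\sum_tr_t>K$, which is again a contradiction. Therefore $\cE>K/8$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that the three KKT regrets of \cite{ZLX2022} can be reduced to the optimal order $1/T$ under smoothness and Slater's condition alone. From a known Slater point, the best dimension-free rate is $T^{-2/3}$, up to a factor $(\log T)^{2/3}$. Under the Mangasarian-Fromovitz condition, the best rate is $\omega(n,T)/T$ for all $n$ and $T$, which is of order $(\log\log T)/T$ in high dimension.

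The upper bounds concern PMSD and not OPMM itself, and the multipliers of PMSD may be large when Assumption \ref{A4} fails. As in \cite{ZLX2022}, Lagrangian residuals of different rounds may cancel, so the bounds do not assert stationarity of a single decision or small regret in objective value. We leave open the logarithmic gap between Theorems \ref{th:main}(ii) and \ref{th:lower1}, the exact power of $n$ in Theorem \ref{th:main}(i), and lower bounds for randomized methods.

\appendix
\section{Proof of Lemma \ref{lem:hard}}\label{app}

\begin{proof}
Throughout, $C$ denotes absolute constants. On the ball we have $|\zeta|\le2\beta$, so $\ell=K^{-3}\cosh^2\zeta\le K^{-1/3}$ and $\beta^2\ell\le C$. Also $\beta\ge1$ and $\sum_j\|\Pi_jx\|^2\le4$.

We begin with (ii). The sum in the definition of $g$ has modulus at most $K\sum_jb_j^2\le4\ell$. The first term of $g$ has the sign of $\zeta$. Its modulus is at least $6\ell-6K^{-3}$, because $|\sinh2\zeta|\ge2\cosh^2\zeta-2$. The second term is nonpositive and vanishes when $\zeta\ge0$. Hence
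\[
g\ge2\ell-6K^{-3}\ \text{ if }\zeta\ge0,\qquad -g\ge2\ell-6K^{-3}\ \text{ if }\zeta\le0 .
\]
This proves the first claim. If $\|x\|=2$ or $\|x\|^2\le1/2$, then $|\zeta|\ge\frac32\beta=\log K$, so $\ell\ge1/(4K)$. The other two claims follow because $6K^{-3}\le1/(4K)$.

Next we prove (iii). All derivatives of $\varphi$ of order at most two are bounded. A derivative taken with respect to a variable vanishes when that variable has modulus at least $2$. Therefore
\[
H_j:=2F(\xi^j)-\ip{\nabla F(\xi^j)}{\xi^j}\qquad\text{satisfies}\qquad|H_j|\le CK .
\]
Where $\Pi_jx\ne0$, differentiation gives
\[
\nabla\big(b_j^2F(\xi^j)\big)=b_ja_j+H_jb_j\nabla b_j,\qquad
b_j\nabla b_j=\rho^2\big(\Pi_jx+2\beta\tanh(\zeta)\|\Pi_jx\|^2x\big).
\]
For fixed $K$, the term $b_j^2F(\xi^j)$ is $\cO(\|\Pi_jx\|^2)$ and its gradient is $\cO(\|\Pi_jx\|)$. So it is continuously differentiable, with zero gradient where $\Pi_jx=0$. Put $H_j=0$ at those points. The formula in (iii) then holds with
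\[
\pi_j=\rho^2H_j,\qquad
\pi_0=12\beta K^{-3}\cosh2\zeta+4\big[\tfrac12-\|x\|^2\big]_++2\beta\rho^2\tanh(\zeta)\sum_jH_j\|\Pi_jx\|^2 .
\]
The stated bound follows from $|H_j|\le CK$, $K\rho^2=\ell$ and $\cosh2\zeta\le2\cosh^2\zeta$.

Finally we prove (i). Clearly $g(0)\le-1/4$ and $\nabla g(0)=0$, so it suffices to bound the Lipschitz constant of $\nabla g$. The Hessian of the first term of $g$ has norm at most $C\beta^2\ell\le C$. The second term has a $C$-Lipschitz gradient.

For the sum, consider $\psi(b,y,y')=b^2\varphi(y/b,y'/b)$ with $b>0$. Write $a=y/b$ and $a'=y'/b$, and let subscripts on $\varphi$ denote partial derivatives. Then
\begin{gather*}
\psi_b=b(2\varphi-a\varphi_1-a'\varphi_2),\qquad\psi_{yy}=\varphi_{11},\qquad\psi_{yy'}=\varphi_{12},\qquad\psi_{by}=\varphi_1-a\varphi_{11}-a'\varphi_{12},\\
\psi_{bb}=2\varphi-2a\varphi_1-2a'\varphi_2+a^2\varphi_{11}+2aa'\varphi_{12}+a'^2\varphi_{22},
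\end{gather*}
and symmetrically in $y'$. By the vanishing property above, $|\psi_b|\le Cb$ and $\|\nabla^2\psi\|\le C$. The same bounds hold for the first link $b^2\varphi(1,y'/b)$.

Suppose that all $\Pi_jx\ne0$, and let dots denote derivatives along a unit vector $d$. We have $|\dot\rho|\le C\beta\rho$ and $|\ddot\rho|\le C\beta^2\rho$. The first two derivatives of $\|\Pi_jx\|$ are bounded by $\|\Pi_jd\|$ and $\|\Pi_jd\|^2/\|\Pi_jx\|$. Thus
\[
\dot b_j^2+|b_j\ddot b_j|\le C\rho^2\big(\beta^2\|\Pi_jx\|^2+\|\Pi_jd\|^2\big).
\]
The function $b_j^2F(\xi^j)$ is a sum of $K$ links, and each coordinate $\ip{e_{j,k}}x$ is an argument $y$ or $y'$ of at most two of them. By the chain rule, the second derivative of $\sum_jb_j^2F(\xi^j)$ along $d$ has modulus at most
\[
C\sum_j\Big[K\big(\dot b_j^2+|b_j\ddot b_j|\big)+\|\Pi_jd\|^2\Big]\le C(\beta^2\ell+1)\le C .
\]
The excluded points form finitely many subspaces of codimension $K+1\ge2$. Every segment in the ball is a limit of segments that avoid them. Since $\nabla g$ is continuous, the Lipschitz bound extends to the whole ball.
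\end{proof}

\end{document}
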